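# A short convergence proof for adaptive direct search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Direct Search (ADS), due to Audet, Denorme, Diouane, Le Digabel and Tribes, is a directional direct search method that uses neither a mesh nor a sufficient decrease test. Its main convergence result states that the exclusion size parameter tends to zero and that the Clarke–Jahn derivative is nonnegative along refining directions. Stationarity follows when these directions are dense in the hypertangent cone.

This work gives a shorter proof under the same hypotheses. A recursive inequality, evaluated along one subsequence, gives the limit of the exclusion size parameter. A Lipschitz inequality then gives both optimality statements, without any theorem from nonsmooth analysis. A condensed proof that OrthoMADS and QRMADS are instances of ADS is also included.

**Keywords.** Derivative-free optimization; adaptive direct search; Clarke–Jahn stationarity.

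**AMS subject classifications.** 90C30, 90C56, 49J52.

## 1. Introduction

Many design and calibration tasks take the form

$$
\min_{x\in\Omega} f(x), \tag{1.1}
$$

where $\Omega\subseteq\mathbb R^n$ and $f:\Omega\to\mathbb R\cup\{\infty\}$. When $f$ and $\Omega$ are accessible only through a simulation, derivatives are rarely available. Methods for this setting are covered in the textbook [6] and the surveys [8, 10].

Directional Direct Search (DDS) methods sample $f$ around the best known point and shorten their steps when the sample brings no progress. Their analysis has two parts: the steps must become small, and failure at small steps must imply an optimality condition. The first part traditionally comes from a mesh [3, 12] or from sufficient decrease [10]. The Adaptive Direct Search (ADS) method of [4] obtains it by requiring successful points to keep their distance from all earlier trial points.

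This paper simplifies the proof of the main result of [4], its convergence theorem. That result consists of [4, Theorems 4.2 and 4.7, Corollaries 4.4 and 4.8], and all four statements are proved here in full. The only outside tool is the Bolzano–Weierstrass theorem. The proof rests on two inequalities, (4.1) and (4.2).

Section 2 reviews the earlier arguments and Section 3 recalls the algorithm. Section 4 contains the proofs, including that of the remaining theorem of [4], on OrthoMADS. Section 5 discusses what has been simplified.

## 2. Convergence arguments for DDS methods

Constraints are treated throughout by the extreme barrier [3]: $f_\Omega$ equals $f$ on $\Omega$ and $\infty$ elsewhere.

### 2.1. Mesh-based direct search

Torczon [12] observed that rational step updates confine the iterates to a lattice as long as the steps stay bounded away from zero and infinity. On a bounded level set, this forces the steps to zero along a subsequence. Audet and Dennis introduced refining subsequences [2]. For Mesh Adaptive Direct Search (MADS) [3], they obtained stationarity by combining Rockafellar's hypertangent cone [11] with Jahn's version [9] of the Clarke derivative [7].

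### 2.2. Sufficient-decrease-based direct search

When each success must lower $f$ by an amount tied to the step size, a lower bound on $f$ allows only finitely many successes above any given step size. The whole sequence of step sizes then tends to zero; see [8, 10].

### 2.3. The existing analysis of ADS

The authors of [4] first prove by contradiction that only finitely many successes occur above any threshold. A second contradiction brings the exclusion size below the threshold, and an induction keeps it below a larger one.

For optimality, they replace a skipped poll point by a nearby visited point, the *corrected poll point*. This perturbs the poll direction, and they invoke [3, Proposition 3.9] to allow varying directions in the derivative. For stationarity, they refer to the analogous result [3, Theorem 3.13].

The same authors later extended ADS to the progressive barrier, assuming that all evaluated points lie in a compact set [5, Theorem 3.1]. That work treats a different algorithm, so the comparisons here are made with [4].

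Several ideas below are borrowed. The use of separation against compactness and the corrected poll point come from [4]. Lipschitz comparison of nearby difference quotients, including a shift of the base point along a hypertangent vector, is used in [3]. Inclusion (4.3) is classical [7, 11] and is reproved for completeness.

## 3. ADS for constrained optimization

This section restates the method of [4]. Fix a norm $\|\cdot\|$ on $\mathbb R^n$. At the start of iteration $k$, the algorithm holds an incumbent $x^k$, the set $\mathcal C^k$ of visited points, a frame size parameter $\Delta^k$ and an exclusion size parameter $\delta^k$. Initially, $x^0\in\Omega$, $\mathcal C^0=\{x^0\}$ and $0<\delta^0\le\Delta^0$.

### 3.1. The punctured space

**Definition 3.1.** The *punctured space* of iteration $k$ is

$$
\mathring{\mathbb R}^n_k=\{x\in\mathbb R^n:\ \|x-y\|\ge\delta^k\ \text{ for all } y\in\mathcal C^k\}.
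$$

### 3.2. The ADS framework

Iteration $k$ has three steps.

1. **Search.** Evaluate $f_\Omega$ on a finite, possibly empty, set. If no point improves on $x^k$, set $p^k=x^k$. Otherwise, select an improving point $y$. If $y\in\mathring{\mathbb R}^n_k$, the iteration is *successful at $y$* and the poll is skipped. If not, set $p^k=y$ (the search is then called *reframing*).

2. **Poll.** Choose a finite set $\mathbb D^k$ of normalized directions. Evaluate $f_\Omega$ at those points $p^k+\Delta^kv$, $v\in\mathbb D^k$, that lie in $\mathring{\mathbb R}^n_k$. If some improve on the *poll center* $p^k$, select one of them, $y$; the iteration is *successful at $y$*. Otherwise it is *unsuccessful*.

3. **Update.** Set $x^{k+1}=y$ after a success at $y$, and $x^{k+1}=p^k$ otherwise. Add the evaluated points to $\mathcal C^k$ to form $\mathcal C^{k+1}$, and update the size parameters.

Here, to improve means to have a strictly smaller value of $f_\Omega$. An opportunistic step stops at the first improving point and selects it. A non-opportunistic step selects a best one. In both cases, $x^k$ is feasible and minimizes $f_\Omega$ over $\mathcal C^k$. Two properties follow.

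**(S)** *If iteration $k$ is successful, then $\|x^{k+1}-x^j\|\ge\delta^k$ for all $j\le k$.*

Indeed, $x^{k+1}\in\mathring{\mathbb R}^n_k$ and $x^j\in\mathcal C^k$.

**(U)** *If iteration $k$ is unsuccessful and $v\in\mathbb D^k$, then some point $y$ within distance $\delta^k$ of $p^k+\Delta^kv$ satisfies $f_\Omega(y)\ge f(p^k)$.*

Indeed, the poll point was either evaluated or skipped for being within $\delta^k$ of $\mathcal C^k$. Either way, it is within $\delta^k$ of some $y\in\mathcal C^{k+1}$, and $p^k=x^{k+1}$ minimizes $f_\Omega$ over $\mathcal C^{k+1}$.

### 3.3. The update step of ADS

For a fixed $\tau\in(0,1)$, the size parameters are updated by

$$
\Delta^{k+1}=
\begin{cases}
\tau^{-1}\Delta^k&\text{after a success,}\\
\tau\Delta^k&\text{otherwise,}
\end{cases}
\qquad
\delta^{k+1}=\min\left\{\Delta^{k+1},\frac{(\Delta^{k+1})^2}{\Delta^0}\right\}. \tag{3.1}
$$

Thus, for $k\ge1$, a successful iteration gives $\delta^{k+1}\le\tau^{-2}\delta^k$ and an unsuccessful one gives $\delta^{k+1}\le\tau\delta^k$.

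## 4. Theoretical analysis of ADS

Both parts of this section use the standing assumption of [4].

**Assumption 1.** The closure of $\{x\in\Omega: f(x)\le f(x^0)\}$ is compact.

This compact set contains every incumbent. Its diameter is denoted by $R$.

### 4.1. Convergence analysis of ADS

Throughout this subsection, ADS uses the update rule (3.1). The first result concerns the size parameters.

**Theorem 4.1.** *Under Assumption 1, the sequences $\delta^k$, $\Delta^k$ and $\delta^k/\Delta^k$ tend to zero.*

*Proof.* For all $k\ge2$ and $j<k$,

$$
\delta^k\ \le\ \max\left\{\tau\delta^{k-1},\ \tau^{-2}\|x^k-x^j\|\right\}. \tag{4.1}
$$

The first term is a bound if iteration $k-1$ is unsuccessful, and by (S) the second is a bound if it is successful.

In particular, $\delta^k\le\max\{\delta^1,\tau^{-2}R\}$ for $k\ge1$, so $\ell=\limsup_k\delta^k$ is finite. Choose $k_1<k_2<\cdots$ such that $\delta^{k_i}\to\ell$ and $x^{k_i}$ converges. Taking $k=k_i$ and $j=k_{i-1}$ in (4.1) and letting $i\to\infty$ gives $\ell\le\tau\ell$. Hence $\ell=0$.

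By (3.1), it follows that $\Delta^k\to0$, and that $\delta^k/\Delta^k\le\Delta^k/\Delta^0\to0$. ∎

Optimality is studied at limits of unsuccessful poll centers.

**Definition 4.2.** A *refining subsequence* is a convergent sequence $\{p^k\}_{k\in\mathcal K}$, where $\mathcal K$ is an infinite set of unsuccessful iterations. Its limit is a *refined point*.

**Corollary 4.3.** *Under Assumption 1, a refined point exists in the compact set of that assumption.*

*Proof.* Successes increase $\Delta^k$ and $\Delta^k\to0$, so infinitely many iterations are unsuccessful. Their poll centers $p^k=x^{k+1}$ lie in the compact set. ∎

The next definition recalls the cones used in [3]. Fix $\hat x\in\Omega$, and call an *approach* any pair of sequences $a^i\in\Omega$ and $t^i>0$ with $a^i\to\hat x$ and $t^i\to0$.

**Definition 4.4.** A vector $v$ belongs to

- the *hypertangent cone* $T^H_\Omega(\hat x)$ if, for each approach, **every** sequence of the form $a^i+t^iv+o(t^i)$ eventually lies in $\Omega$;
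- the *Clarke tangent cone* $T^{Cl}_\Omega(\hat x)$ if, for each approach, **some** sequence of that form lies in $\Omega$.

In [3, 4], hypertangency is phrased as the existence of $\varepsilon>0$ such that $a+tw\in\Omega$ whenever $a\in\Omega$, $\|a-\hat x\|<\varepsilon$, $\|w-v\|<\varepsilon$ and $0<t<\varepsilon$. This clearly implies the sequential condition. If it fails, violating triples $(a,t,w)$ for $\varepsilon=1/i$ show that the sequential condition fails too. The $\varepsilon$-form shows that $T^H_\Omega(\hat x)$ is open, and the sequential form shows that it is stable under positive scaling.

The Clarke–Jahn derivative is

$$
f^\circ(\hat x;v)=\limsup_{\substack{a\to\hat x,\ t\searrow0\\ a\in\Omega,\ a+tv\in\Omega}}\frac{f(a+tv)-f(a)}{t},
$$

and $\hat x$ is *Clarke–Jahn stationary* if $f^\circ(\hat x;v)\ge0$ for every $v\in T^{Cl}_\Omega(\hat x)$.

**Definition 4.5.** A normalized vector $\hat v\in T^H_\Omega(\hat x)$ is a *refining direction* for $\hat x$ if, along some refining subsequence with limit $\hat x$, there are directions $v^k\in\mathbb D^k$ with $p^k+\Delta^kv^k\in\Omega$ and $v^k\to\hat v$.

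The central optimality statement now follows directly from the definition of $f^\circ$.

**Theorem 4.6.** *Under Assumption 1, let $\hat x\in\Omega$ be a refined point near which $f$ is Lipschitz continuous. Then $f^\circ(\hat x;\hat v)\ge0$ for every refining direction $\hat v$ for $\hat x$.*

*Proof.* Let $L$ be a Lipschitz constant near $\hat x$, and let $k$ run along the subsequence of Definition 4.5. Set $z^k=p^k+\Delta^k\hat v$, and let $y^k$ be the point given by (U) for $v^k$. By Theorem 4.1,

$$
\|y^k-z^k\|\ \le\ \delta^k+\Delta^k\|v^k-\hat v\|\ =\ o(\Delta^k).
$$

Both $y^k$ and $z^k$ tend to $\hat x$. Since $(p^k,\Delta^k)$ is an approach and $\hat v$ is hypertangent, both are eventually feasible. Therefore, for large $k$,

$$
f(z^k)\ \ge\ f(y^k)-L\|y^k-z^k\|\ \ge\ f(p^k)-o(\Delta^k). \tag{4.2}
$$

Taking $a=p^k$ and $t=\Delta^k$ in the definition of $f^\circ(\hat x;\hat v)$ gives the result. ∎

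The same inequality yields stationarity. Since refining directions are normalized, their density in a cone is understood up to scaling: their positive multiples are dense in it.

**Corollary 4.7.** *In the setting of Theorem 4.6, suppose that $T^H_\Omega(\hat x)$ is nonempty and that the refining directions for $\hat x$ are dense in it. Then $\hat x$ is Clarke–Jahn stationary.*

*Proof.* Let $v\in T^{Cl}_\Omega(\hat x)$. First,

$$
v+T^H_\Omega(\hat x)\ \subseteq\ T^H_\Omega(\hat x). \tag{4.3}
$$

Indeed, given an approach, choose feasible points $b^i=a^i+t^iv+o(t^i)$. Then $(b^i,t^i)$ is an approach. For hypertangent $w$, any sequence $a^i+t^i(v+w)+o(t^i)$ has the form $b^i+t^iw+o(t^i)$, so it is eventually feasible.

Now let $\eta>0$. By (4.3), the vectors $v+w$ with $w\in T^H_\Omega(\hat x)$ and $\|w\|<\eta$ form a nonempty open subset of $T^H_\Omega(\hat x)$. By density, one of them satisfies $v+w=\lambda\hat v$, with $\lambda>0$ and $\hat v$ a refining direction.

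Take $p^k$ and $z^k$ from the preceding proof, and set $t^k=\Delta^k/\lambda$ and $a^k=p^k+t^kw$. Then $a^k\to\hat x$ and $a^k+t^kv=z^k$. Moreover, $a^k$ is eventually feasible because $w$ is hypertangent. For large $k$, the bound $f(a^k)\le f(p^k)+L\eta t^k$ and (4.2) give

$$
\frac{f(a^k+t^kv)-f(a^k)}{t^k}\ \ge\ -L\eta-o(1).
$$

Hence $f^\circ(\hat x;v)\ge-L\eta$ for every $\eta>0$. ∎

### 4.2. OrthoMADS and QRMADS as instances of ADS

This subsection proves [4, Theorem 4.12] and is independent of the previous one. The norm is now any $\ell_p$-norm, $1\le p\le\infty$. Let $\tau=\alpha/\beta$ with integers $0<\alpha<\beta$, and let $\psi(t)=\max\{\sqrt t,t\}$. Superscripts on $\tau$, $\alpha$ and $\beta$ are exponents.

Bars mark the quantities of OrthoMADS [1] or QRMADS [13], in the form considered in [4]. The trial points of iteration $k$ lie on the mesh $\bar x^k+\bar\delta^k\mathbb Z^n$, and the poll points are at $\ell_\infty$-distance $\bar\Delta^k$ from $\bar x^k$. Any improvement is a success. The mesh size $\bar\delta^k$ is divided by $\tau$ after a success and multiplied by $\tau$ otherwise, and $\bar\Delta^{k+1}=\psi(\bar\delta^{k+1})$.

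Let $\bar x^0=x^0$. A success moves the incumbent by at least $\bar\delta^k$, so Assumption 1 gives $\bar\delta^k\le\max\{\bar\delta^0,R/\tau\}$ for all $k$. Fix an integer $m\ge0$ and a scalar $\mu$ such that

$$
\bar\delta^k\le\tau^{-m}\bar\delta^0\quad\text{for all }k,
\qquad 0<\mu\le\beta^{-m}.
$$

This range includes the value of $\mu$ used in [4].

The ADS instance of [4, Table 1] starts with $\Delta^0=\bar\Delta^0$ and $\delta^0=\mu\bar\delta^0$. It uses the search sets and the $\ell_\infty$-normalized poll directions of the mesh-based run, with the same ordering and selection rule. Let $u_k$ count its unsuccessful iterations before iteration $k$, and set $\sigma^k=\beta^{u_k}\delta^k/\mu$. In place of (3.1), its update rule is

$$
(\Delta^{k+1},\delta^{k+1})=
\begin{cases}
\big(\psi(\sigma^k/\tau),\ \delta^k/\tau\big)&\text{after a success,}\\
\big(\psi(\tau\sigma^k),\ \tau\delta^k/\beta\big)&\text{otherwise.}
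\end{cases}
$$

In these two cases $\sigma^{k+1}$ equals $\sigma^k/\tau$ and $\tau\sigma^k$, respectively. Thus $(\Delta^k,\sigma^k)$ has the same initial value and update rule as $(\bar\Delta^k,\bar\delta^k)$.

**Theorem 4.8.** *Under Assumption 1, the two algorithms generate the same trial points. For every $k$,*

$$
\bar x^k=x^k,\qquad \bar{\mathcal C}^k=\mathcal C^k,\qquad \bar\delta^k=\beta^{u_k}\delta^k/\mu,\qquad \bar\Delta^k=\Delta^k.
$$

*Proof.* The equalities hold for $k=0$. Suppose that they hold at $k$ and that all earlier iterations had the same outcomes in both runs. Set $h=\alpha^{-m}\beta^{-u_k}\bar\delta^0$.

For $j\le k$, one has $\bar\delta^j=\tau^r\bar\delta^0$ for an integer $r$ with $-m\le r\le u_k$. So $\bar\delta^j/h=\alpha^{r+m}\beta^{u_k-r}$ is an integer. All trial points of the mesh-based run, through iteration $k$, therefore lie in $x^0+h\mathbb Z^n$. Moreover,

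$$
\delta^k=\mu\beta^{-u_k}\bar\delta^k\ \le\ \beta^{-m-u_k}\tau^{-m}\bar\delta^0=h.
$$

Each trial point of iteration $k$ is thus either in $\mathcal C^k$ or in $\mathring{\mathbb R}^n_k$. A point of the first kind neither improves the incumbent nor enlarges the visited set. A point of the second kind is treated identically by both algorithms. Hence no reframing occurs, and the two iterations have the same outcome, next incumbent and visited set. The size parameters then agree at $k+1$, since they follow the same update rule. ∎

## 5. Discussion

The results proved here are those of [4], with unchanged hypotheses, and the contribution lies in the proofs. Inequality (4.1) replaces the finiteness lemma, both arguments by contradiction and the two-threshold induction.

Inequality (4.2) bounds a difference quotient in the fixed direction $\hat v$, so no reformulation of $f^\circ$ with varying directions is needed. Reusing it in Corollary 4.7 also avoids proving that $f^\circ(\hat x;\cdot)$ is continuous or identifying the closure of the hypertangent cone.

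Section 4.2 keeps the lattice idea of [4, 12]. It only condenses the argument, by using the variable $\sigma^k$ and merging two lemmas and a proposition into the final induction.

The progressive barrier method of [5] is not covered. Some of its iterations leave $\delta^k$ unchanged, and its punctured space is built from successful points only, so (4.1) would need to be adapted.
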